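\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\given}{\,\vert\,}
\newcommand{\lecx}{\leq_{\mathrm{cx}}}

\begin{document}

\title{The Price of Simplicity Revisited: A Simpler Proof of the Bounds for Decoupled Inventory Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much argument does it take to bound the loss from controlling coupled inventories separately? John, Shah, Preiss, Alizadeh, and Marden studied $M$ locations with independent, nonnegative, bounded demands, convex holding/backlog costs, and a joint ordering cost. They showed that the worst-case ratio of decoupled base-stock policies is $h/l$ for sector-bounded ordering costs, and that of decoupled $(s,S)$ policies is at most $M\max\{K_h/K_l,h/l\}$ for affine-bounded ordering costs. We give a simpler proof, for finite and infinite horizons and without assuming identically distributed demands. One inequality yields both upper bounds and sharpens the second to $\max\{MK_h/K_l,h/l\}$. One infinite-horizon instance attains $h/l$ exactly. The base-stock case is elementary and uses no dynamic programming. The $(s,S)$ case rests, as before, on the optimality of $(s,S)$ policies in uncoupled problems, which we prove in an appendix in the generality required.
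\end{abstract}

\section{Introduction}
When several inventories share a supplier, the price of an order may depend on the total quantity ordered. An optimal policy may then need to watch every location at once, whereas an operator would rather give each location its own thresholds. John et al.~\cite{john} bound the cost of this choice in their main theorem \cite[Thm.~2]{john}, whose proof is the subject of this paper.

Threshold rules have a long history for a single location \cite{arrow}. Scarf \cite{scarf} proved that $(s,S)$ policies are optimal over a finite horizon. The average-cost counterpart for i.i.d.\ demand is due to Iglehart \cite{iglehart}, and Feinberg and Lewis \cite{feinberg} treat general demand distributions. For several items, Atkins and Iyogun \cite{atkins} obtain lower bounds by dividing a joint fixed cost among single-item problems; see \cite{hu} for a recent use of such allocations.

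The proof in \cite{john}, the only one we know, takes the optimality of threshold policies in uncoupled problems as given. It treats the two upper bounds separately. The second passes through the most expensive location, three auxiliary policies, a cost transformation, and a case distinction. Tightness comes from a limit of instances with a large backlog penalty, after some policies are discarded as suboptimal. We keep two ideas from \cite{john}: comparing the ordering cost with a simpler one, and discounting only a null set of order sizes. Our changes are the following.

(i) We compare with a cost that is separable across locations, using the allocation of \cite{atkins}. Both upper bounds in Theorem~\ref{thm:main} then follow from the same line, and the second improves.

(ii) We give an instance with ratio exactly $h/l$. A single accounting inequality handles every policy, and no limit of instances is needed.

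(iii) We replace dynamic programming in the base-stock case by Lemma~\ref{lem:floor}, a form of Arrow's theorem on insurance deductibles as proved by Gollier and Schlesinger \cite{gollier}. Applied once per period, it makes the first part of the theorem self-contained.

The appendix serves a different purpose. The model of \cite{john} lets demand distributions vary over an infinite horizon, and we know no reference for the optimality of $(s,S)$ policies in that setting. Any proof of the theorem must include this fact, since it is the case $M=1$, $K_h=K_l$, $h=l$. We therefore prove it. That argument is longer than the main one and has no counterpart in \cite{john}; a reader who grants the fact, as \cite{john} does, can skip it.

\section{Multi-Location Inventory Problem}\label{sec:model}
There are $M$ locations, indexed by superscripts. In period $k$, an order $u_k\in\R^M_{\geq0}$ raises the inventory from $x_k$ to the \emph{level} $y_k$, and a demand $w_k$ follows:
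\begin{equation}\label{eq:dyn}
y_k=x_k+u_k,\qquad x_{k+1}=y_k-w_k .
\end{equation}
The $w_k^i$ are independent and nonnegative, and each is bounded. Their laws and bounds may depend on $i$ and $k$. The ordering cost $c:\R_{\geq0}\to\R_{\geq0}$ is locally bounded and lower semicontinuous, and $c(u)$ abbreviates $c(\sum_iu^i)$. The holding/backlog cost is $r(x)=\sum_i r^i(x^i)$, with each $r^i:\R\to\R_{\geq0}$ convex and radially unbounded. For a problem $P=(c,r,W)$, where $W$ collects the demands, a policy $\pi$ costs
\[
J_\pi(x_0\given P)=\frac1N\,\E\sum_{k=0}^{N-1}\big(c(u_k)+r(x_{k+1})\big)
\]
over a finite horizon $N$, and the limit superior of this expression over the infinite horizon.

Policies may use the whole history and independent randomization. We write $J_*(x_0\given P)$ for the infimum of their costs. Under any policy, the level at one location is a function of its past demands and of a random seed independent of all its demands. We call such a level process, with $y_k\geq x_k$, \emph{admissible}.

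\begin{defn}
An \emph{$(s,S)$ policy} for one location has real thresholds $s_k\leq S_k$. It sets $y_k=S_k$ if $x_k<s_k$ and $y_k=x_k$ otherwise. It is a \emph{base-stock policy} if $s_k=S_k$ for all $k$, so that $y_k=\max\{x_k,S_k\}$.
\end{defn}

Let $\Pi_{\mathrm S}^M$ and $\Pi_{\mathrm B}^M$ be the classes of \emph{decoupled} policies that run an $(s,S)$ policy, respectively a base-stock policy, at each location. Put $z^+=\max\{z,0\}$, and let $\one(z)$ be $1$ for $z>0$ and $0$ otherwise.

\begin{defn}
Let $h\geq l>0$ and suppose that
\[
K_l\one(z)+lz\leq c(z)\leq K_h\one(z)+hz\qquad(z\geq0).
\]
Then $c$ is \emph{sector-bounded} if $K_h=K_l=0$, and \emph{affine-bounded} if $K_h\geq K_l>0$.
\end{defn}

\subsection{Motivating Example}\label{sec:example}
Take an infinite horizon, demands uniform on $[0,1]$, and
\begin{equation}\label{eq:example}
r^i(z)=h(|z|-1)^+,\qquad
c(z)=\begin{cases}lz,&z\in\mathbb Z,\\ hz,&z\notin\mathbb Z.\end{cases}
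\end{equation}
These costs meet the assumptions above, and $c$ is sector-bounded. Holding and backlog are free on $[-1,1]$, which leaves room to order in whole units at price $l$. A base-stock policy cannot do so, because its orders inherit the randomness of the demand. We will see that this is the worst case.

\section{Policy Comparison}

\subsection{Separable Ordering Costs}
For $K\geq0$ and $l>0$, let $P_g$ be the problem $P$ with ordering cost
\begin{equation}\label{eq:g}
g(u)=\sum_{i=1}^M\big(K\one(u^i)+lu^i\big).
\end{equation}

\begin{prop}[Uncoupled problems]\label{prop:sep}
For every $x_0$ and either type of horizon,
\[
\inf_{\sigma\in\Pi_{\mathrm S}^M}J_\sigma(x_0\given P_g)=J_*(x_0\given P_g).
\]
If $K=0$, the same holds with $\Pi_{\mathrm B}^M$ in place of $\Pi_{\mathrm S}^M$.
\end{prop}

This is the background fact that \cite{john} uses for $K=0$ and, with one location, for $K>0$. We prove the case $K=0$ here and the case $K>0$ in the appendix.

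For integrable random variables, write $X\preceq Y$ if $\E(X-t)^+\leq\E(Y-t)^+$ for all real $t$. This implies $\E X\leq\E Y$. Write $X\lecx Y$ if, in addition, the means are equal. This is equivalent to $\E\varphi(X)\leq\E\varphi(Y)$ for every convex $\varphi$ \cite[Sec.~3.A]{shaked}. Both relations are preserved when an independent demand is subtracted from each side.

\begin{lemma}[Matching the mean]\label{lem:floor}
If $X$ is bounded and $X\preceq Y$, then $\max\{X,B\}\lecx Y$ for some $B\in\R$.
\end{lemma}

\begin{proof}
As $B$ increases, $\E\max\{X,B\}$ moves continuously from $\E X\leq\E Y$ to infinity. Choose $B$ so that it equals $\E Y$. Then
\[
\E(\max\{X,B\}-t)^+=\begin{cases}\E(X-t)^+,&t\geq B,\\ \E Y-t,&t<B,\end{cases}
\]
and both expressions are at most $\E(Y-t)^+$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep} for $K=0$]
Fix a policy of finite cost and one location. Its levels $y_k$ are integrable because $l>0$. We build a base-stock policy, whose variables carry primes, starting from $x'_0=x_0$. If $x'_k\lecx x_k$, then $x'_k\preceq y_k$, and Lemma~\ref{lem:floor} gives a threshold $S_k$ with $y'_k=\max\{x'_k,S_k\}\lecx y_k$. Subtracting $w_k$ gives $x'_{k+1}\lecx x_{k+1}$, so the induction continues. Hence, in every period,
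\[
\E u'_k=\E u_k,\qquad \E r^i(x'_{k+1})\leq\E r^i(x_{k+1}).
\]
Summing over locations and periods proves the claim.
\end{proof}

\subsection{Base-Stock and $(s,S)$ Policies}

\begin{theorem}[Bounds for decoupled policies]\label{thm:main}
Let $M\geq1$. Let $P$ be a problem as in Section~\ref{sec:model}, with finite or infinite horizon, and let $x_0\in\R^M$.
\begin{enumerate}
\item If $c$ is sector-bounded, then
\[
\inf_{\sigma\in\Pi_{\mathrm B}^M}J_\sigma(x_0\given P)\leq\frac hl\,J_*(x_0\given P).
\]
The instance \eqref{eq:example} gives equality, with $J_*=lM/2$. The worst-case ratio is therefore exactly $h/l$.
\item If $c$ is affine-bounded, then
\[
\inf_{\sigma\in\Pi_{\mathrm S}^M}J_\sigma(x_0\given P)\leq\max\Big\{\frac{MK_h}{K_l},\frac hl\Big\}J_*(x_0\given P).
\]
The worst-case ratio is therefore at most $M\max\{K_h/K_l,h/l\}$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} contains \cite[Thm.~2]{john}. That statement is written with minima and an optimal policy; our infima agree with them whenever they exist, and we do not need existence. The second part also shows that the number of locations multiplies only the ratio of fixed costs.

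\begin{proof}
\emph{Upper bounds.} Take $K=K_l/M$ in \eqref{eq:g}. Let $\rho=h/l$ in part~1 and $\rho=\max\{MK_h/K_l,h/l\}$ in part~2. A nonzero order involves at least one and at most $M$ locations, so
\[
g(u)\leq c(u)\leq\rho\,g(u).
\]
Let $\sigma$ range over $\Pi_{\mathrm B}^M$ in part~1 and over $\Pi_{\mathrm S}^M$ in part~2, and suppress $x_0$. Since $r\geq0$ and $\rho\geq1$, Proposition~\ref{prop:sep} gives
\[
\inf_\sigma J_\sigma(P)\leq\rho\inf_\sigma J_\sigma(P_g)=\rho J_*(P_g)\leq\rho J_*(P).
\]

\emph{Equality.} Consider \eqref{eq:example}. For $p\in\{l,h\}$ we have $r^i(z)\geq p(-z-1)$, so by \eqref{eq:dyn} every policy satisfies
\begin{equation}\label{eq:account}
p\sum_{k<N}u_k^i+r^i(x_N^i)\geq p\Big(\sum_{k<N}w_k^i-x_0^i-1\Big).
\end{equation}
With $p=l$, this shows that every policy costs at least $lM/2$. The policy $u_k^i=\lceil-x_k^i\rceil^+$ attains this value from every initial state. It always pays the price $l$, and its inventories are bounded and eventually stay in $[-1,1]$.

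Now take a decoupled base-stock policy and $k\geq1$. Its total order equals a positive integer $n$ only if $\sum_{i\in I}(S_k^i-x_k^i)=n$ for some nonempty set $I$ of locations. These equations define countably many hyperplanes, and $x_k=y_{k-1}-w_{k-1}$ has a density. Almost surely, then, every unit after the initial order costs $h$. The initial order is a constant and does not affect the long-run average. So \eqref{eq:account} with $p=h$ shows that the policy costs at least $hM/2$.
\end{proof}

For the constant stated in \cite{john}, the single-location case of Proposition~\ref{prop:sep} is enough. Give each location an $\varepsilon$-optimal $(s,S)$ policy for the ordering cost $K_l\one(z)+lz$. At these prices each location costs at most $J_*(x_0\given P)+\varepsilon$, there are $M$ locations, and the true prices add a factor of at most $\max\{K_h/K_l,h/l\}$.

\section{Conclusion}
The bounds of \cite{john} follow from one comparison with a separable ordering cost, and the base-stock bound is attained by an instance that discounts whole units. For base-stock policies, the only further ingredient is to match expected levels period by period. We have not determined whether the bound for $(s,S)$ policies is tight.

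\appendix
We prove Proposition~\ref{prop:sep} for $K>0$. Fix a location, drop its superscript, and put $G_k(y)=\E\,r(y-w_k)$, a nonnegative, convex, radially unbounded function. The quantity ordered in the first $n$ periods is
\begin{equation}\label{eq:quantity}
y_{n-1}-x_0+w_0+\dots+w_{n-2}.
\end{equation}

\subsection{Finite Horizon}
The next lemma is Scarf's theorem \cite{scarf}. We repeat his argument because we need a ceiling on orders.

\begin{lemma}\label{lem:scarf}
Let $R\in\R\cup\{\infty\}$, and let $f_a,\dots,f_b:\R\to\R$ be convex and radially unbounded. Among admissible processes that never order to a level above $R$, some $(s,S)$ policy with all $S_k\leq R$ minimizes $\E\sum_{k=a}^b(K\one(u_k)+f_k(y_k))$ from every initial inventory.
\end{lemma}

\begin{proof}
No decision arises until the inventory is at most $R$, and it stays there afterwards. So we work on $\{y\in\R:y\leq R\}$. Call $H$ \emph{$K$-convex} if $H(y)\leq\lambda H(x)+(1-\lambda)(H(z)+K)$ whenever $x<z$, $\lambda\in[0,1]$, and $y=\lambda x+(1-\lambda)z$.

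Suppose that the optimal cost-to-go $V_{k+1}$ is continuous, bounded below, and $K$-convex, as $V_{b+1}=0$ is. Then $H(y)=f_k(y)+\E V_{k+1}(y-w_k)$ is continuous, radially unbounded, and $K$-convex. Let $S$ minimize $H$, and let $s$ be the least point with $H(s)\leq H(S)+K$, so that equality holds. Below $s$, it is optimal to order up to $S$. From $y\geq s$, no order helps: $K$-convexity gives $H(y)\leq H(S)+K$ if $s\leq y\leq S$, and $H(y)\leq H(z)+K$ if $S<y<z$. Thus $V_k(x)=H(\max\{x,s\})$.

It remains to check that $V_k$ is $K$-convex, which is clear when $x\geq s$. If $x<s$, then $V_k(x)=H(s)\leq V_k(z)+K$. This settles $y\leq s$. For $y>s$, apply the $K$-convexity of $H$ at $s<y\leq z$, and note that the weight on $s$ is at least $\lambda$.
\end{proof}

For a finite horizon $N$, \eqref{eq:quantity} turns the per-unit cost into a constant plus $l\,\E y_{N-1}$. Apply Lemma~\ref{lem:scarf} at each location with $R=\infty$, $f_k=G_k$ for $k<N-1$, and
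\[
f_{N-1}(y)=G_{N-1}(y)+ly+((d-y)^+)^2 .
\]
Here $d$ lies below every reachable level, so the last term changes no cost. This proves the finite-horizon case.

\subsection{Infinite Horizon}
Let $C_N(y)$ be the expected total cost of an admissible process $y$ in the first $N$ periods, and let $F_N(y)$ be the same cost without the per-unit charge. Suppose $C_N(y)=O(N)$ and $0<\varepsilon\leq1$. We find an $(s,S)$ policy $\sigma$ whose levels $y^\sigma$ satisfy
\begin{equation}\label{eq:goal}
C_N(y^\sigma)\leq C_{\lfloor(1+\varepsilon)N\rfloor}(y)+\varepsilon N\quad\text{for all large }N.
\end{equation}
For a policy $\pi$ of finite cost, summing \eqref{eq:goal} over locations gives $J_\sigma\leq(1+\varepsilon)J_\pi+M\varepsilon$ in $P_g$, which proves the proposition.

The idea is that a base-stock order to a level at least $R$ erases the effect of all earlier orders to levels at most $R$. Lemma~\ref{lem:scarf} can thus be used separately between such orders. We insert them where demand is high. Where demand is low, few orders are needed.

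\emph{Setup.} Translate inventories so that $r$ is minimized at $0$, and let $m_k$ minimize $G_k$. Since $r$ grows at least linearly and $l>0$, the sums over $k<N$ of $\E|x_{k+1}|$ and $\E u_k$ are $O(N)$. So are those of $\E|y_k|$ and $\E w_k$. Jensen's inequality gives $r(m_k-\E w_k)\leq G_k(m_k)\leq\E G_k(y_k)$, so also $\sum_{k<N}|m_k|=O(N)$.

We use constants $R\geq2$, $\delta\in(0,1]$, $A\geq2R$, and positive integers $T,L$. A quantity is \emph{negligible} if the limit superior of its expected average per period can be made arbitrarily small by taking $R,1/\delta,A,T,L$ large, in this order.

Call a period $k$ \emph{fast} if $\sum_{j=k}^{k+T-1}\E\min\{w_j,2R\}\geq A$. Cut time into blocks of length $L$. The first and last fast periods of each block, if any, are \emph{anchors}. Periods strictly between two anchors of one block are \emph{inner}. All remaining periods are \emph{outer}; none of them is fast.

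\emph{Step 1: Raise the level to $R$ at anchors.} Put $z_k=R-w_t-\dots-w_{k-1}$, where $t\leq k$ is the latest anchor, and $z_k=-\infty$ before the first anchor. The process $\bar y_k=\max\{y_k,z_k\}$ is admissible and adds orders only at anchors. Passing from $y$ to $\bar y$ increases $\E G_k(y_k)$ by at most $r(R)\Prob(z_k>0)$, and $\E|y_k|$ by at most $R\,\Prob(z_k>0)$.

The truncated demand over the $T$ periods starting at an anchor has mean $\mu\geq A$ and variance at most $2R\mu$. By Chebyshev's inequality, $\Prob(z_k>0)\leq8R/A$ for $k\geq t+T$. The periods with $k<t+T$ have density at most $2T/L$. All these increases are therefore negligible, and consequently so is $\E|\bar y_k|/R$.

\emph{Step 2: Allow orders above $R$ only by base-stock rules.} Call a period \emph{free} if it is inner and $m_k\leq R$, and \emph{forced} otherwise. The number of anchors and forced inner periods is negligible. We construct a bounded-in-each-period admissible process $y'$ with
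\begin{equation}\label{eq:invariant}
y'_k\preceq\bar y_k,\qquad\E G_k(y'_k)\leq\E G_k(\bar y_k).
\end{equation}
In a forced period, induction gives $x'_k\preceq\bar y_k$, and Lemma~\ref{lem:floor} provides $y'_k=\max\{x'_k,B_k\}\lecx\bar y_k$. At an anchor we may choose $B_k\geq R$, since there
\[
\E\max\{x'_k,R\}\leq R+\E(\bar y_k-R)^+=\E\bar y_k .
\]

Consider a maximal run of free periods following a forced period $t$. Strassen's theorem \cite{strassen} states that if $X\lecx Y$, then $X$ can be coupled with a copy $\tilde Y$ of $Y$ so that $\E[\tilde Y\given X]=X$. Use it, with fresh randomness, to draw a copy of the seed and history of $\bar y$ whose level $\tilde y_t$ satisfies $\E[\tilde y_t\given y'_t]=y'_t$. Run this copy on the true demands from period $t$ on. Then $(\tilde y_k)_{k\geq t}$ has the law of $(\bar y_k)_{k\geq t}$.

We wait without ordering and then join this copy. Let $v_k=y'_t-w_t-\dots-w_{k-1}$ be the level while waiting. The gap $d_k=\tilde y_k-v_k$ is nondecreasing in $k$. Let $\mathcal I_k$ be generated by $y'_t,w_t,\dots,w_{k-1}$. We define decreasing waiting events $U_k$, with $U_t$ certain, such that
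\begin{equation}\label{eq:balance}
\E[d_k;U_k\given\mathcal I_k]=0 .
\end{equation}
Given $U_{k-1}$, put $\alpha=\E[d_k;U_{k-1}\given\mathcal I_k]$ and $\beta=\E[d_k^+;U_{k-1}\given\mathcal I_k]$. Since $d_k\geq d_{k-1}$ and $w_{k-1}$ is independent of the past, $0\leq\alpha\leq\beta$. On $U_{k-1}\cap\{d_k>0\}$, stop waiting with probability $\alpha/\beta$, where $0/0=0$. This gives \eqref{eq:balance}.

Set $\hat y_k=v_k$ on $U_k$ and $\hat y_k=\tilde y_k$ otherwise. This process is admissible and places at most one more order than $\tilde y$ during the run. By \eqref{eq:balance} and the conditional Jensen inequality, $\hat y_k\lecx\bar y_k$. Finally, in the run put
\[
y'_k=\max\{x'_k,\min\{\hat y_k,R\}\}.
\]
By induction $y'_k\leq\hat y_k$, and strict inequality forces $y'_k\geq R$. Since $G_k$ is nondecreasing on $[R,\infty)$, \eqref{eq:invariant} follows.

In a free period, $y'$ orders only if $\hat y$ orders or $\hat y_{k-1}>R$. The latter event has probability at most $\E|\bar y_{k-1}|/R$. Each run follows an anchor or a forced inner period. Hence, outside the outer periods, the excess of the orders of $y'$ over those of $\bar y$ is negligible in expected number.

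\emph{Step 3: Define $\sigma$.} Use the following rules.
\begin{itemize}
\item[(a)] At anchors, and in forced inner periods with $B_k\geq R$, use the base-stock level $B_k$.
\item[(b)] On each maximal interval of the other inner periods, use the policy of Lemma~\ref{lem:scarf} with $f_k=G_k$ and ceiling $R$.
\item[(c)] In outer periods, use $(s_k,S_k)=(B_k,B_k+\delta)$ if $|B_k|\leq R-1$, and the base-stock level $B_k$ otherwise.
\end{itemize}
In each period, either $\sigma$ and $y'$ apply the same base-stock rule or neither orders to a level above $R$. By induction,
\begin{equation}\label{eq:above}
\max\{y^\sigma_k,R\}=\max\{y'_k,R\}.
\end{equation}
In particular $y_k^\sigma=y'_k$ in the periods of type (a), whose number is negligible. Each interval of type (b) follows such a period and is shorter than $L$. On it, $y'$ is a competitor in Lemma~\ref{lem:scarf}, so the expected fixed and holding/backlog cost of $\sigma$ is at most that of $y'$.

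A run of outer periods starts at time $0$ or just after an anchor. Induction therefore gives $y'_k\leq y^\sigma_k\leq y'_k+\delta$ throughout the run. By \eqref{eq:above}, the levels differ only when both are at most $R$. So the extra holding/backlog cost is at most $\delta\,r(R+1)$ per period, which is negligible.

The orders of $\sigma$ in outer periods are also negligible. If $|B_k|>R-1$, an order implies $y'_k=B_k$, which has probability at most $\E|\bar y_k|/(R-1)$. For the other orders, clip the inventory to $[-R,R]$. Each such order raises the clipped value by at least $\delta$, while a demand lowers it by at most $\min\{w_k,2R\}$. As no outer period is fast, $n$ consecutive outer periods contain at most $(2R+A\lceil n/T\rceil)/\delta$ such orders in expectation. At most $N/L+2$ runs begin before time $N$, so the total is negligible.

\emph{Step 4: Restore the per-unit cost.} By Steps 1--3, we can fix the constants so that
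\[
F_n(y^\sigma)\leq F_{n+L}(y)+\varepsilon n/2\quad\text{for all large }n.
\]
By \eqref{eq:above} and \eqref{eq:invariant}, $\E y_k^\sigma\leq R+\E\bar y_k^+\leq2R+\E|y_k|$. So \eqref{eq:quantity} shows that, in the first $n$ periods, $\sigma$ orders at most $2R+2\E|y_{n-1}|$ more than $y$ in expectation. Since $\sum_{k<N}\E|y_k|=O(N)$, for every large $N$ some integer $n\in[N,(1+\varepsilon/2)N]$ has $\E|y_{n-1}|$ bounded independently of $N$. For this $n$,
\[
C_N(y^\sigma)\leq C_n(y^\sigma)\leq C_{n+L}(y)+\varepsilon n/2+O(1),
\]
and \eqref{eq:goal} follows. \hfill$\square$

\end{document}
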